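# The Price of Correlated Effects: Propositions and Plan Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Littman (1997) showed that probabilistic planning problems with correlated effects can be rewritten to use only independent effects. His transformation at least doubles the number of propositions and multiplies plan length by a polynomial. This paper shows that the first cost is unavoidable when actions are simulated state by state, and that the second is avoidable.

For every $\varepsilon>0$ and all large $n$, there is an action on $n$ propositions, with constant-size tables, such that every Markov chain with independent effects on $(2-\varepsilon)n$ propositions simulates it with error exponentially close to 1. The chain may have tables of any size and run for any length of time. The bound uses no complexity assumption, and the factor 2 is tight. If only the set of possible outcomes must be preserved, $(12/7-\varepsilon)n$ propositions are still needed unless there are exponentially many actions.

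With polynomially many propositions, on the other hand, correlated effects can be removed with no change in the optimal goal probability and only an additive polynomial delay, the same for every horizon.

## Introduction

A compact description of a stochastic action has to say how its effects on different propositions are related. The simplest choice makes them independent given the old state, and much work on factored Markov decision processes assumes this. Boutilier, Dean, and Hanks (1995) argued that the assumption can make a description exponentially larger. Littman (1997) replied that the representations are expressively equivalent in the sense of Bäckström (1995), because one correlated action can be carried out by many simple ones. He explained the equivalence as an exchange of complex actions for longer plans. Plan length is also the measure by which Nebel (2000) separated deterministic planning formalisms.

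Littman's transformation spends a second resource as well. It keeps an old copy of each proposition, which squares the size of the state space. Polynomial equivalence ignores this cost, although a planner that tabulates values cannot. It is natural to ask which of the two resources actually pays for correlation.

This paper shows that propositions pay for it. The first section defines state-by-state simulation, and the next establishes a property of randomly chosen actions. The section after that proves the main result. For a typical action that tosses $r$ coins and sets a constant fraction of its $n$ propositions from constant-size tables, a simulation by independent effects needs almost $n+r$ propositions. With $n+r+2$ propositions, two steps give an exact simulation. With $\varepsilon n$ fewer than $n+r$, no number of steps gives even a rough one. The following section proves a weaker bound for transformations that ignore probabilities. The last technical section shows that, given polynomially many propositions, the multiplicative increase in plan length can be replaced by an additive one.

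### Basic Definitions

A *state* over $n$ propositions is a string in $\{0,1\}^n$. An *action* takes state $x$ to state $y$ with some probability $P(y\mid x)$. A *domain* is a finite set of propositions and actions. A *planning problem* adds an initial state and a set of goal propositions, which must all be true at once. Logarithms are base 2.

An action has *sequential* effects (S) if it sets the propositions in order, each with a probability that may depend on the old state and on the new values already chosen. It has *independent* effects (I) if these probabilities depend on the old state alone, so that the next state has a product distribution. The probabilities are given by full tables (F) over selected parent propositions, or by decision trees (T). This yields Littman's four representations: SF, ST, IF, and IT. Each can be converted to ST with little growth.

Consider a *source* action on $n$ propositions and a *target* domain on $m$ propositions. An *encoding* has two parts:

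- For each source state $x$, it gives a distribution over target states, whose support is the set of *start states* of $x$. Different source states have disjoint sets of start states.
- It marks some target states as *final* and labels each of them with a source state.

A *run from $x$* begins in a start state of $x$ and ends when it first reaches a final state. The label of that state is its *outcome*. A run that never ends has no outcome. The encoding need not be efficiently computable. If a transformation uses the same states before and after an action, as Littman's does, one extra proposition distinguishes start states from final ones.

A *simulator* consists of a target domain with independent effects, an encoding, and a fixed choice of one action in each state. It is thus a Markov chain on $\{0,1\}^m$ in which each state $z$ has an arbitrary product distribution $\mu_z$ over successors. Let $Q(y\mid x)$ be the probability that a run from $x$ has outcome $y$. The *fidelity* of the simulator is

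$$2^{-n}\sum_x\sum_y\min\{P(y\mid x),\,Q(y\mid x)\}.$$

This is 1 minus the average total variation error. Plans that use memory or randomization are covered by Theorem 2.

## Random Actions

This section describes the actions used in the lower bounds. An *$(n,r,d)$-action* first sets $r\ge1$ of its $n$ propositions by fair coins. Write $x$ for the old state and $u\in\{0,1\}^r$ for the coins. Each remaining proposition $i$ is then set to $f_i(x_{I_i},u_{J_i})$. Here $I_i$ is a list of $d$ positions in $x$, $J_i$ is a list of $d$ positions in $u$, and $f_i$ is a Boolean function of $2d$ bits. This is an SF action with at most $2d$ parents per table. In a *random* $(n,r,d)$-action, all list entries and all functions are independent and uniform.

Let $h(x,u)$ denote the $n-r$ computed bits. From state $x$, the action produces a uniformly random member of

$$R(x)=\{(u,h(x,u)) : u\in\{0,1\}^r\}.$$

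The property we need is that a distribution spread over many outcomes can be appropriate for only a few old states. It is similar to the defining property of a two-source extractor (Chor & Goldreich 1988). The proof uses the moment argument of Kővári, Sós, and Turán (1954). A *subdistribution* is a nonnegative weight function of total weight at most 1.

**Lemma 1** *Fix $\varepsilon,\kappa\in(0,1/2)$, and put*

$$c=\lceil 6/\varepsilon\rceil,\qquad \alpha=\frac{\kappa}{3c^2},\qquad K=2^{\kappa n},\qquad \gamma=2^{-\alpha n}.$$

*There is a constant $d$ such that, for all large $n$ and all $r\le(1-\varepsilon)n$, a random $(n,r,d)$-action has the following property with probability at least $1-2^{-n}$.*

$(\ast)$ *If $\sigma$ is a subdistribution on $\{0,1\}^n$ with $\sigma(y)\le 1/K$ for all $y$, then at most $K$ states $x$ satisfy $\sigma(R(x))\ge\gamma$.*

**Proof:** Choose $\delta\in(0,1/2)$, depending only on $\kappa$, so that Hamming balls of radius $\delta n$ in $\{0,1\}^n$ have at most $\sqrt K$ points. The same bound then holds in $\{0,1\}^r$. Call two strings *close* if their distance is at most $\delta n$. Choose $d$ so that $c^2(1-\delta)^d\le 2^{-c(c-1)}$.

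A *grid* consists of states $x_1,\dots,x_c$, no two close, and coin strings $u_1,\dots,u_c$, no two close, such that $h(x_a,u_b)=h(x_1,u_b)$ for all $a,b$. We first show that there is probably no grid.

Fix strings that satisfy the distance conditions, and fix a computed proposition $i$. The probability that two of the states agree on $I_i$, or two of the coin strings agree on $J_i$, is at most $c^2(1-\delta)^d$. If neither happens, $f_i$ is evaluated at $c^2$ distinct arguments, and the required equalities hold with probability $2^{-c(c-1)}$. So proposition $i$ satisfies them with probability at most $2^{1-c(c-1)}\le 2^{-c^2/2}$. At least $\varepsilon n$ such propositions are chosen independently. A grid therefore exists with probability at most

$$2^{2cn}\cdot 2^{-c^2\varepsilon n/2}\le 2^{-cn}\le 2^{-n}.$$

Now assume there is no grid, and suppose that $\sigma$ violates $(\ast)$. Draw $x_1,\dots,x_c$ independently and uniformly from the more than $K$ states with $\sigma(R(x))\ge\gamma$. Let

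$$N=\sigma\bigl(R(x_1)\cap\dots\cap R(x_c)\bigr),\qquad \varphi(y)=\Pr[y\in R(x_1)].$$

Then $\sum_y\sigma(y)\varphi(y)\ge\gamma$. Two applications of Jensen's inequality give $\mathbb E[N]=\sum_y\sigma(y)\varphi(y)^c\ge\gamma^c$ and

$$\mathbb E[N^c]\ge\gamma^{c^2}=K^{-1/3}.$$

For an upper bound, note that two of the $x_a$ are close with probability at most $\binom c2/\sqrt K$. Suppose no two are. The quantity $N^c$ is the total weight of the $c$-tuples of outcomes in the intersection. As there is no grid, each such tuple has two entries with close coin strings. A member of $R(x_1)$ is determined by its coin string. Given one entry, the entries with a close coin string thus number at most $\sqrt K$ and weigh at most $1/\sqrt K$. Hence $N^c\le\binom c2/\sqrt K$ in this case.

Altogether $\mathbb E[N^c]\le c^2K^{-1/2}$, a contradiction for large $n$. □

## Number of Propositions

This section proves that a simulator needs room for nearly all of the old state and nearly all of the coins at once.

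Roughly, property $(\ast)$ says that each state of an accurate simulator narrows either the old state or the outcome to a short list. Some step of a run must pass from the first situation to the second, and that step nearly identifies the pair $(x,y)$. This is Nechiporuk's (1969) argument for bounding the number of edges in a rectifier network; see Jukna and Sergeev (2013). On its own it gives nothing here. A product distribution can reach $2^m$ states, so even $m=n$ provides enough edges.

The additional point is that a product distribution cannot make this passage abruptly. Divide the propositions into a constant number of blocks. If resampling one block of the new state can restore information about $x$, then the new state nearly identifies the pair. If it cannot, then resampling any one block leaves the outcome on a short list. We show that the outcome was then on a short list before the step was taken. Either way, a single *state* nearly identifies the pair.

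We use the Loomis–Whitney inequality for product measures (Loomis & Whitney 1949; Finner 1992). Let $\mu$ be a product probability measure on a finite set $\Omega_1\times\dots\times\Omega_k$. For a subset $U$, let $U^{(j)}$ be the set of points that agree with some point of $U$ outside coordinate $j$. The inequality states that $\mu(U)^{k-1}\le\prod_j\mu(U^{(j)})$. Comparing geometric and arithmetic means gives

$$\mu(U)^{1-1/k}\le\frac1k\sum_{j=1}^k\mu\bigl(U^{(j)}\bigr).\tag{1}$$

**Theorem 1** *For every $\varepsilon\in(0,1/2)$ there are constants $d$ and $\beta>0$ such that the following holds for all large $n$ and all $r\le(1-\varepsilon)n$. With probability at least $1-2^{-n}$ over a random $(n,r,d)$-action, every simulator with at most $n+r-\varepsilon n$ propositions has fidelity at most $2^{-\beta n}$.*

*In contrast, every $(n,r,d)$-action has a simulator of fidelity 1 that uses $n+r+2$ propositions, constant-size tables, and two steps.*

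**Proof:** For the second claim, toss the coins into $r$ spare propositions in one step and compute the new state in the next. Two more propositions count the steps.

For the first claim, let $c=\lceil6/\varepsilon\rceil$. Choose an even integer $M\ge576c^2/\varepsilon$, and then an integer $k\ge2$ with $(2/k)\log(M+1)\le\varepsilon/4$. Apply Lemma 1 with $\kappa=\varepsilon/(16k)$, and fix an action that satisfies $(\ast)$. With $b=2n/k$, these choices give

$$K^{4k}=2^{\varepsilon n/4},\qquad (M+1)^b\le2^{\varepsilon n/4},\qquad C:=(1+2/M)^b\le 2^{3b/M}\le2^{\alpha n/2}.\tag{2}$$

Fix a simulator with $m\le n+r-\varepsilon n$ propositions. For large $n$, they can be divided into $k$ blocks of at most $b$ propositions each. The argument has five steps.

**1. Two short lists.** For a subdistribution $\nu$ on outcomes, define

$$H(\nu)=\{y:\nu(y)>1/K\},\qquad S(\nu)=\{x:\nu(R(x)\setminus H(\nu))\ge\gamma\}.$$

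Clearly $|H(\nu)|\le K$. Applying $(\ast)$ to the part of $\nu$ outside $H(\nu)$ gives $|S(\nu)|\le K$.

For a simulator state $z$, let $\nu_z$ be the subdistribution of the outcome when the chain starts at $z$. Write $H(z)$ and $S(z)$ for $H(\nu_z)$ and $S(\nu_z)$. If $z$ is final, then $\nu_z$ is a point mass and $S(z)$ is empty.

**2. Resampling a block.** Take a state $w$, choose one block, and resample its propositions independently with any chosen probabilities from $\{0,1/M,\dots,1\}$. Call the average of $\nu_{w'}$ over the resulting states $w'$ a *blur* of $w$. Each state has at most $k(M+1)^b$ blurs. Since the probabilities 0 and 1 are allowed, the blurs include $\nu_{w'}$ for every $w'$ that agrees with $w$ outside one block.

Say that $w$ is *far from $x$* if $x\notin S(\nu)$ for every blur $\nu$ of $w$.

**3. A single transition.** Fix $z$ and $x\in S(z)$. Write $\mu=\mu_z$ and

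$$p(z,x)=\mu\{w:x\notin S(w)\}.$$

Start the chain at $z$. Let $W$ be the next state and $Y$ the outcome, if there is one. We claim that there is a set $B(z,x)$ of at most $K^{2k+1}$ outcomes such that

$$\Pr\bigl[W\text{ is far from }x\text{ and }Y\in R(x)\setminus B(z,x)\bigr]\le(kC\gamma+1/K)\,p(z,x).\tag{3}$$

Round each probability in the product $\mu$ toward $1/2$, to a multiple of $1/M$. If $q\le1/2$ is rounded to $\hat q$, then $q\le\hat q\le 1/2$ and $1-q\le(1+2/M)(1-\hat q)$. The case $q\ge1/2$ is symmetric. So the true probability of any assignment to a block is at most $C$ times its rounded probability.

A *$j$-line* is the set of all states with prescribed values outside block $j$. For a $j$-line $\ell$, let $\nu_\ell$ be the average of $\nu_w$ over $w\in\ell$, with block $j$ drawn according to the rounded probabilities. This is a blur of every state of $\ell$.

Call $\ell$ *live* if it contains a state far from $x$. On a live line, $x\notin S(\nu_\ell)$, and also $x\notin S(w)$ for every $w\in\ell$. By the second fact, for each $j$ the live $j$-lines have total measure at most $p(z,x)$. By the first, each live line satisfies

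$$\Pr\bigl[W\in\ell\text{ and }Y\in R(x)\setminus H(\nu_\ell)\bigr]\le C\,\mu(\ell)\,\nu_\ell\bigl(R(x)\setminus H(\nu_\ell)\bigr)\le C\gamma\,\mu(\ell).$$

Summed over all $j$ and all live $j$-lines, these events have probability at most $kC\gamma\,p(z,x)$.

For each outcome $y$, let $U_y$ be the set of states $w$ that are far from $x$ and have $y\in H(\nu_\ell)$ for all $k$ lines $\ell$ through $w$. If $W$ is far from $x$, $Y\in R(x)$, and none of the events just bounded occurs, then $W\in U_Y$.

The set $U_y^{(j)}$ is a union of live $j$-lines $\ell$ with $y\in H(\nu_\ell)$. Each line qualifies for at most $K$ values of $y$, so $\sum_y\mu(U_y^{(j)})\le Kp(z,x)$. Inequality (1) now gives

$$\sum_y\mu(U_y)^{1-1/k}\le Kp(z,x).\tag{4}$$

Define $B(z,x)=\{y:\mu(U_y)\ge K^{-2k}\}$. By (4), $\sum_y\mu(U_y)\le K$, so this set has at most $K^{2k+1}$ members. Every other $y$ satisfies $\mu(U_y)\le K^{-2}\mu(U_y)^{1-1/k}$. Using (4) again,

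$$\sum_{y\notin B(z,x)}\mu(U_y)\le p(z,x)/K.$$

This proves (3).

**4. Listed pairs.** Call a pair $(x,y)$ *listed* if at least one of the following holds:

- (a) $y\in H(z)$ for some start state $z$ of $x$;
- (b) $y\in H(w)$ for some state $w$ that is not far from $x$;
- (c) $y\in B(z,x)$ for some state $z$ with $x\in S(z)$.

Each simulator state accounts for at most $K$ pairs of type (a), $k(M+1)^bK^2$ of type (b), and $K^{2k+2}$ of type (c). By (2), the number of listed pairs is at most

$$(k+2)\,2^{m+\varepsilon n/2}\le(k+2)\,2^{n+r-\varepsilon n/2}.\tag{5}$$

**5. A whole run.** Fix $x$. Let $Z_0,Z_1,\dots$ be a run from $x$, and let $Y$ be its outcome, if any. Let $\tau$ be the first time at which $x\notin S(Z_\tau)$. Every run that ends has such a time. By the Markov property and the definition of $S$,

$$\Pr\bigl[\tau<\infty\text{ and }Y\in R(x)\setminus H(Z_\tau)\bigr]\le\gamma.$$

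Suppose instead that $Y\in R(x)\cap H(Z_\tau)$ and that $(x,Y)$ is not listed. Then $\tau\ge1$ by (a), $Z_\tau$ is far from $x$ by (b), and $Y\notin B(Z_{\tau-1},x)$ by (c). By (3), this has probability at most

$$(kC\gamma+1/K)\sum_{t\ge0}\ \sum_{z:\,x\in S(z)}\Pr[\tau>t,\ Z_t=z]\;p(z,x).$$

The double sum equals $\Pr[1\le\tau<\infty]$, so it is at most 1. This is why the length of the run does not matter.

Finally, bound $\min\{P(y\mid x),Q(y\mid x)\}$ by $2^{-r}$ on listed pairs and by $Q(y\mid x)$ on unlisted pairs with $y\in R(x)$. On all other pairs it is zero. By (2) and (5), the fidelity is at most

$$(k+2)2^{-\varepsilon n/2}+\gamma+kC\gamma+1/K\le2^{-\alpha n/3}$$

for large $n$. Take $\beta=\alpha/3$. □

A planner need not follow one fixed rule. It may remember its history, randomize, and adapt to the goal. To cover this, say that an encoded target domain *preserves goal probabilities within $\eta$* if the following holds for every source state $x$ and every set $G$ of source states: the largest probability, over all plans, that a run from $x$ has its outcome in $G$ differs from $P(G\mid x)$ by at most $\eta$.

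**Theorem 2** *For every $\varepsilon\in(0,1)$ and all large $n$, there is an SF action on $n$ propositions, with table size depending only on $\varepsilon$, such that every encoded domain with independent effects that preserves its goal probabilities within $1/3$ has more than $(2-\varepsilon)n$ propositions.*

*Conversely, for every ST action of size $L$ on $n$ propositions, an IF domain of polynomial size with $2n+O(\log L)$ propositions preserves goal probabilities exactly.*

**Proof:** Take an action from Theorem 1 with parameter $\varepsilon/3$ and $r=\lfloor(1-\varepsilon/3)n\rfloor$. For large $n$, all its simulators with at most $(2-\varepsilon)n$ propositions have fidelity below $1/3$.

In a finite Markov decision process, some fixed choice of one action per state maximizes the probability of reaching a given set, from all states at once (Baier & Katoen 2008, Chapter 10). Apply this to the final states of the target domain. The result is a simulator, with outcome probabilities $Q$.

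Taking $G=\{0,1\}^n$ shows that $\sum_yQ(y\mid x)\ge2/3$. Taking $G=\{y:Q(y\mid x)>P(y\mid x)\}$ shows that $Q(G\mid x)-P(G\mid x)\le1/3$. Subtracting gives $\sum_y\min\{P(y\mid x),Q(y\mid x)\}\ge1/3$ for every $x$. The fidelity is thus at least $1/3$, which proves the lower bound.

The upper bound is Littman's construction with its control propositions coded in binary. Keep an old and a current copy of the state, and a register that holds "start," "finished," or the name of a tree node. One action applies at "start": it copies the state and moves the register to the first root. Each node has an action that performs its test or assignment and advances the register. An action has no effect unless the register holds the corresponding value, and the final states are those marked "finished."

Each table has $O(\log L)$ parents, and therefore polynomial size. A plan can only delay this computation. So the best probability of an outcome in $G$ is exactly $P(G\mid x)$. □

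## Possible Outcomes

Some transformations fall outside the previous section because they rescale probabilities by an exponentially small factor. In nondeterministic domains there are no probabilities at all. This section shows that a constant-factor increase in propositions is needed in these cases too.

An encoded target domain *preserves possible outcomes* if, for all $x$ and $y$, some plan gives a run from $x$ the outcome $y$ with positive probability exactly when $P(y\mid x)>0$. The plan may depend on $x$ and $y$, and it may fail almost always.

With independent effects, the possible successors of a state under an action form a subcube. We shrink this subcube one coordinate at a time in a random order, as in Lubell's (1966) proof of Sperner's theorem.

**Theorem 3** *Let $\varepsilon$ and $d$ be as in Theorem 1, let $n$ be large, and let $r\le(1-\varepsilon)n$. With probability at least $1-2^{-n}$, a random $(n,r,d)$-action has the following property. If an encoded domain with independent effects, $m$ propositions, and $A$ actions preserves its possible outcomes, then*

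$$\tfrac76\,m+\log A\ge n+r-\varepsilon n.$$

Taking $r$ close to $n$ and $\varepsilon$ small gives the factor $12/7$ for domains with $2^{o(n)}$ actions.

**Proof:** Assume $(\ast)$, with the constants of Theorem 1. We may assume $m\le2n$, since otherwise the claim is immediate. Add at most five unused propositions so that $m=6s$ for an integer $s$.

For a set $V$ of target states, let $\mathrm{In}(V)$ be the set of $x$ such that *every* state of $V$ can occur in a run from $x$. Let $\mathrm{Out}(V)$ be the set of outcomes obtainable from *some* state of $V$. Call $V$ *wide* if $|\mathrm{Out}(V)|>K$, and *narrow* otherwise. We treat a single state as a one-element set.

For $x\in\mathrm{In}(V)$ we have $\mathrm{Out}(V)\subseteq R(x)$. Applying $(\ast)$ to the uniform distribution on $\mathrm{Out}(V)$ shows that $|\mathrm{In}(V)|\le K$ whenever $V$ is wide.

For each of the $2^{n+r}$ pairs $(x,y)$ with $y\in R(x)$, fix one run from $x$ with outcome $y$. At most $2^mK$ pairs have a run that starts in a narrow state. Final states are narrow, so each remaining run has a step from a wide state $z$ to a narrow state $w$. Fix such a step. Let $V_0$ be the subcube of possible successors of $z$ under the action used there.

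Choose a uniformly random order of the $m$ propositions. For each remaining pair, fix the free coordinates of $V_0$ to their values in $w$, following this order. This gives a chain

$$V_0\supset V_1\supset\dots\supset\{w\}.$$

Every member $V$ of the chain has $x\in\mathrm{In}(V)$ and $y\in\mathrm{Out}(V)$. Call the pair *early* if $V_{\min(s,\dim V_0)}$ is narrow, and *late* otherwise.

For any order, there are at most $2^{m+s}AK^2$ early pairs. Indeed, there are $2^mA$ choices of $z$ and the action, and then at most $2^s$ choices of the narrow subcube. These leave at most $K$ choices of $x\in\mathrm{In}(z)$ and at most $K$ choices of $y$.

Charge each late pair to the last wide subcube $V_i$ of its chain; note that $i\ge s$. A pair charged to $V$ has $x\in\mathrm{In}(V)$, and has $y\in\mathrm{Out}(V')$ for a narrow facet $V'$ of $V$. So, over all orders together, at most $2mK^2$ different pairs can be charged to $V$.

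Suppose $V$ has dimension $e$. It appears as $V_i$ in a given pair's chain only if a specified $i$ of the $e+i$ free coordinates come first. For $i\ge s$, this has probability $1/\binom{e+i}{i}\le1/\binom{e+s}{s}$. There are $\binom me2^{m-e}$ subcubes of dimension $e$. The expected number of late pairs is therefore at most $2mK^2$ times

$$\sum_{e=0}^m\frac{\binom me2^{m-e}}{\binom{e+s}{s}}
=\frac{\sum_{e=0}^m\binom{m+s}{e+s}2^{m-e}}{\binom{m+s}{s}}
\le\frac{3^{7s}}{\binom{7s}{s}}
\le(7s+1)\,2^{7s}.$$

The last step uses $\binom{7s}{s}\ge(7^7/6^6)^s/(7s+1)$ and $3^7\,6^6/7^7<124<2^7$.

Adding the three counts gives $2^{n+r}\le O(n^2)\,A\,K^2\,2^{7m/6}$, with the padding absorbed in the constant. Since $K^2\le2^{\varepsilon n/4}$, the claim follows for large $n$. □

## Plan Length

Longer plans cannot replace propositions. This section shows that propositions can replace nearly all of the increase in plan length.

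A domain with independent effects can evaluate one layer of a circuit per step, and can work on many inputs at once in a pipeline. The obstacle is that each state of a plan depends on the previous one, so the inputs are not ready in time. We have the planner announce the state periodically, one bit per step. The domain checks the announcements in a pipeline while the plan continues. This is the familiar device of guessing checkpoints and verifying the intervals between them in parallel.

Let $v_l(\mathcal P)$ be the largest probability of reaching the goal of problem $\mathcal P$ within $l$ steps.

**Theorem 4** *From any ST problem $\mathcal P$ one can construct, in polynomial time, an IF problem $\mathcal P'$ and a polynomially bounded integer $D$ such that*

$$v_{l+D}(\mathcal P')=v_l(\mathcal P)\qquad\text{for every }l\ge0.$$

*The problem $\mathcal P'$ has polynomially many propositions, twice as many actions as $\mathcal P$, and at most three parents per table.*

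**Proof:** Let $\mathcal P$ have $n\ge1$ propositions and initial state $x_0$. Let $\rho$ contain one independent bit for each probabilistic leaf of $\mathcal P$, true with the probability written at that leaf. Evaluating the trees of action $a$ in state $x$ with these bits gives a state $\mathrm{next}(x,a,\rho)$ with the correct distribution. The function $\mathrm{next}$ has a circuit of polynomial size. We build $\mathcal P'$ as follows.

1. Its actions are pairs $(a,g)$, where $a$ is an action of $\mathcal P$ and $g$ is an announced bit. Its state includes a shift register of $3n$ entries, initially blank, and a cyclic unary counter modulo $n$. Action $(a,g)$ advances the counter, shifts the register, and inserts an entry holding $a$, $g$, a fresh $\rho$, and a bit that marks the entry as nonblank. Each of these propositions has at most one parent.

2. The entries define states $x_t=\mathrm{next}(x_{t-1},a_t,\rho_t)$, which are not stored. For $e\ge0$, *epoch $e$* consists of steps $en+1,\dots,(e+1)n$. Let $\hat x_e\in\{0,1\}^n$ be the string announced during this epoch. It is meant to equal $x_{en}$, which is already determined when the epoch begins.

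3. For $t=en+i$ with $0\le i<n$, define two bits. If $e=0$, the bit $\mathrm{ok}_t$ says that $\hat x_0=x_0$. Otherwise it says that applying the entries of epoch $e-1$ to $\hat x_{e-1}$ gives $\hat x_e$. The bit $\mathrm{goal}_t$ says that applying the first $i$ entries of epoch $e$ to $\hat x_e$ gives a goal state.

4. At time $t+n$ the register holds steps $t-2n+1,\dots,t+n$, which include all of epochs $e-1$ and $e$. The counter gives $i$, and the marks show whether $e=0$. So a single polynomial-size circuit, reading the register and the counter, outputs $(\mathrm{ok}_t,\mathrm{goal}_t)$ at time $t+n$ for every $t$. Let it output $(1,0)$ while fewer than $n$ entries are nonblank.

5. Arrange this circuit in $\Delta$ layers of fan-in at most two, adding copy gates so that each wire joins consecutive layers. Add one proposition per gate. Every action recomputes every gate from the old values of its inputs. Initialize the gates with their values on the initial register and counter. The two output propositions, $\mathrm{OK}$ and $\mathrm{GOAL}$, then hold $(\mathrm{ok}_t,\mathrm{goal}_t)$ at time $t+n+\Delta$, and hold $(1,0)$ before time $n+\Delta$.

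6. Add a proposition $\mathrm{valid}$, initially true, and a proposition $\mathrm{done}$, initially false. Every action updates them from old values by
$$\mathrm{valid}\leftarrow\mathrm{valid}\wedge\mathrm{OK},\qquad \mathrm{done}\leftarrow\mathrm{valid}\wedge\mathrm{OK}\wedge\mathrm{GOAL}.$$
The goal is $\{\mathrm{done}\}$. Put $D=n+\Delta+1$.

All effects are independent. The proposition $\mathrm{done}$ is false before time $D$. It is true at time $t+D$ exactly when $\mathrm{ok}_0,\dots,\mathrm{ok}_t$ and $\mathrm{goal}_t$ all hold. If $\mathrm{ok}_0,\dots,\mathrm{ok}_t$ hold, induction gives $\hat x_e=x_{en}$ for all $e\le t/n$. In that case $\mathrm{goal}_t$ holds exactly when $x_t$ is a goal state.

Given a plan for $\mathcal P$, follow it on the states $x_t$ and announce the correct bits. Once some $x_t$ is a goal state, continue with arbitrary actions and correct announcements. Then $\mathrm{done}$ becomes true $D$ steps later. Hence $v_{l+D}(\mathcal P')\ge v_l(\mathcal P)$.

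Conversely, take any plan for $\mathcal P'$. Each $\rho_t$ is fresh. So, conditioned on the whole past and the chosen action, $x_t$ has the distribution that $\mathcal P$ prescribes for $a_t$ in state $x_{t-1}$. By backward induction on the remaining steps, one of $x_0,\dots,x_l$ is a goal state with probability at most $v_l(\mathcal P)$. Reaching $\mathrm{done}$ by time $l+D$ requires this event. Hence $v_{l+D}(\mathcal P')\le v_l(\mathcal P)$. □

Nebel's (2000) lower bounds on the growth of plan length are consistent with this theorem. His definitions allow only a constant additive term, whereas $D$ grows with the problem.

## Discussion

Both sides of the original disagreement were partly right. The four representations are polynomially equivalent, and Theorem 4 shows that they stay equivalent when the horizon may grow only by an additive polynomial. Yet independent effects are weaker in a precise sense. For some actions with small tables, a state-by-state transformation must nearly double the number of propositions. Short of that, neither larger tables, more actions, nor longer plans can preserve goal probabilities.

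Related questions have been studied outside planning. Merkh and Montúfar (2019) approximate every conditional distribution on $n$ input and $n$ output bits by a layered stochastic network of width $2n$ and exponential depth. Owen, Kolchinsky, and Wolpert (2019) show that one hidden bit suffices in a continuous-time model whose rates follow an external schedule. In our model such a schedule must be stored in the state. A network with $T$ layers of at most $w$ binary units, each layer drawn independently given the previous one, is a simulator with $w+\lceil\log T\rceil$ propositions. Theorem 1 therefore forces width close to $2n$ at every subexponential depth, whatever functions the units compute. Counting parameters cannot show this, because our hard actions have descriptions of $O(n\log n)$ bits, while a simulator has $m2^m$ real parameters.

The results have several limits. The lower bounds concern transformations that work from all source states and make the outcome of an action recoverable. They do not cover reductions that preserve only the answer for one initial state and one goal. Some restriction of this kind is needed, since a transformation with unlimited time could simply solve such an instance. The bounds count propositions and do not bound the running time of a planner. The hard actions are chosen at random, and their tables, although of constant size, are large when $\varepsilon$ is small.

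Three questions remain open. One is to find an explicit hard action. Another is whether the factor $12/7$ for possible outcomes can be raised to 2. The third is whether a single polynomial-size transformation can use $O(n)$ propositions and also have only additive delay. Theorems 2 and 4 achieve these two goals separately.
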